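\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the empirical Bayes concentration rate for a monotone density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Martin says that an empirical prior on finite mixtures of uniforms yields a posterior that concentrates around a monotone density at the rate $(\log n/n)^{1/3}$. I give a short, self-contained proof, based on a change of variables and two applications of Markov's inequality. It needs no general concentration theorem, no global condition on the prior, and no Kullback--Leibler approximation result. Most restrictions on the prior's spread turn out to be unnecessary. The original statement does need a condition on the smallest mixture location, and I give the necessary and sufficient one. The same argument covers unbounded support, under a second moment condition and with no loss in the rate.
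\end{abstract}

\section{Introduction}
\label{S:intro}

Suppose that $X_1,\ldots,X_n$ are independent observations with a common non-increasing density $f^\star$ on $[0,\infty)$. Estimation of $f^\star$ is a classical problem \citep{grenander}, and the minimax rate over bounded densities on a bounded interval is $n^{-1/3}$; see, e.g., \citet{birge1989}. Since monotone densities are scale mixtures of uniforms \citep{williamson1956}, Bayesian treatments usually put a prior on the mixing distribution. \citet{salomond2014} obtained the rate $(\log n/n)^{1/3}$ for Dirichlet process and finite mixture priors, and \citet{wang.ghosal} treated $k$-monotone densities. \citet{martin2019} obtained the same rate as Salomond with an {\em empirical prior}, centered at a sieve maximum likelihood estimator. His theorem is the subject of this paper.

The only earlier proof I know is the original one. It invokes a general theorem of \citet{martin.walker}, which has three hypotheses. A local prior condition is verified by expanding the likelihood over all allocations of observations to components, and then estimating Dirichlet moments, Pareto moments, and a ratio of gamma functions. A global prior condition is verified by integrating a data-free envelope of the prior density. A sieve condition, on the first two moments of a log-likelihood ratio, is taken from Lemma~11 of \citet{salomond2014}.

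Here I use instead the fact that the likelihood increases when the density is increased pointwise. With prior probability at least $n^{-3S}$, where $S$ is the number of components, a draw from the prior dominates $(1-1/n)^2$ times the prior's center. The true density is dominated by a staircase with $S$ steps. And every mixture is dominated, on an interval containing the data, by one of at most $n^{16S}$ fixed staircases. Each comparison gives a likelihood inequality in a paragraph, and Bayes's formula does the rest.

These devices have precedents. Shrinking the simplex toward a maximizer is how \citet{blum.kalai} analyze universal portfolios. Bounding root likelihood ratios through upper brackets is an elementary, single-scale form of arguments in \citet{wong.shen} and \citet{bsw1999}. Uniform likelihood ratio bounds, along with divergences of $\chi^2$ type, were used for posterior rates by \citet{shen.wasserman}. Step approximation of the square root of a monotone density is also familiar \citep[e.g.,][]{baraud.birge}. My contribution is to show that the crudest versions of these ideas are enough for the whole theorem. No result from these papers is assumed.

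Section~\ref{S:prior} recalls the prior, Section~\ref{S:rate} states the results and relates them to the original statements, and Section~\ref{S:proofs} contains the proofs.

\section{The empirical prior}
\label{S:prior}

The following construction is that of \citet{martin2019}. Let $\Delta(S)$ be the simplex of probability vectors of length $S$. For $\theta=(\omega,\mu)\in\Delta(S)\times(0,\infty)^S$, the mixture density and its likelihood are
\[ f_\theta(x)=\sum_{s=1}^S \frac{\omega_s}{\mu_s}\,1(x\le\mu_s), \quad x \ge 0, \qquad\text{and}\qquad L_n(\theta)=\prod_{i=1}^n f_\theta(X_i). \]
Given $0<t<T<\infty$, let $\hat\theta=(\hat\omega,\hat\mu)$ maximize $L_n$ over the sieve
\[ \Theta_n=\Delta(S)\times[t,T]^S. \]
A maximizer exists because $L_n$ is upper semicontinuous, and ties may be broken in any measurable way, including at random. Under the empirical prior $\Pi_n$, the variables $\omega,\mu_1,\ldots,\mu_S$ are independent, and
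\begin{itemize}
\item $\omega$ is Dirichlet, with density $p(\omega)\propto\prod_s\omega_s^{c\hat\omega_s}$ on $\Delta(S)$;
\item $\mu_s$ is Pareto, with $\Pi_n(\mu_s>x)=(\hat\mu_s/x)^\delta$ for $x\ge\hat\mu_s$.
\end{itemize}
The inputs $(c,\delta,S,t,T)$ are non-random and may depend on $n$. The posterior is
\begin{equation}
\label{eq:post}
\Pi^n(A)=\frac{\int_A L_n(\theta)\,\Pi_n(d\theta)}{\int L_n(\theta)\,\Pi_n(d\theta)},
\end{equation}
and the same symbol denotes the induced distribution of $f=f_\theta$.

\begin{remark}
\label{re:T}
If an observation exceeds $T$, then $L_n$ vanishes on the whole sieve and the prior's center is arbitrary. On that event $\Pi^n$ may be defined in any way. Writing $F^\star$ for the distribution function of $f^\star$, the event has vanishing probability exactly when
\begin{equation}
\label{eq:cover}
n\{1-F^\star(T_n)\}\to0.
\end{equation}
\end{remark}

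\begin{remark}
\label{re:t}
Every density in the sieve, and every draw from the prior, is constant on $[0,t]$. So if each $X_i\le t$ is replaced by an independent uniform variable on $[0,t]$, then $\hat\theta$ is still a maximizer and $\Pi^n$ is unchanged. The new observations are iid from the {\em flattened density}
\[ f^\star_t(x)=\frac{F^\star(t)}{t}\,1(x\le t)+f^\star(x)\,1(x>t), \]
which is non-increasing and bounded by $f^\star(0)$. In studying $\Pi^n$, one may therefore assume that the data come from $f_t^\star$. The bias caused by a lower bound on the locations was studied, for a different estimator, by \citet[][Sec.~4]{dixit.martin}.
\end{remark}

\section{Posterior concentration rate}
\label{S:rate}

Write $h(f,g)=\|\sqrt f-\sqrt g\|_2$ for the Hellinger distance, so that $h^2(f,g)\le\|f-g\|_1\le2h(f,g)$, and let $d$ be either $h$ or the $L_1$ distance. Conditions on sequences are required only for large $n$.

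\begin{thm}
\label{thm:bounded}
Suppose that $f^\star$ is non-increasing, has bounded support $[0,T^\star]$, and satisfies $f^\star(0)<\infty$. Put $\eps_n=(\log n/n)^{1/3}$, and assume that $S_n\asymp\eps_n^{-1}$, $T_n\ge T^\star$, and
\begin{equation}
\label{eq:inputs}
c_n\ge0,\qquad \delta_n\ge1/n,\qquad t_n=O(1).
\end{equation}
Then, for some constant $M_0$,
\begin{equation}
\label{eq:flat.rate}
\E_{f^\star}\bigl[\Pi^n(\{f:d(f^\star_{t_n},f)>M_0\eps_n\})\bigr]\to0.
\end{equation}
Consequently, there is a constant $M$ such that
\begin{equation}
\label{eq:rate}
\E_{f^\star}\bigl[\Pi^n(\{f:d(f^\star,f)>M\eps_n\})\bigr]\to0
\end{equation}
if and only if $d(f^\star,f^\star_{t_n})\lesssim\eps_n$. In particular, \eqref{eq:rate} holds whenever $t_n\lesssim\eps_n^2$.
\end{thm}

Theorem~1 of \citet{martin2019} asserts \eqref{eq:rate} for the same densities and the same $S_n$. It assumes that $c_n\propto n\eps_n^{-2}$ and $\delta_n\log(T_n/t_n)\lesssim\log n$, with $\delta_n$ and $T_n$ non-decreasing and $t_n$ non-increasing. These assumptions imply \eqref{eq:inputs}. The requirements that $T_n$ be large enough to cover the support and that $t_n$ be small enough appear in the accompanying discussion and proof, rather than in the statement.

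The second requirement has to be made explicit, because the assertion is false without it. The bound $t_n<1/f^\star(0)$ suggested in that paper is not sufficient. For example, take $f^\star(x)=2(1-x)$ on $[0,1]$, with $t_n=1/4$ and $T_n=\delta_n=1$. Every posterior draw $f$ is constant on $[0,1/4]$, so
\[ \|f^\star-f\|_1\ge\inf_a\int_0^{1/4}|2(1-x)-a|\,dx=\frac1{32}. \]
Since the condition in Theorem~\ref{thm:bounded} is necessary as well as sufficient, it recovers the original assertion for every sequence $t_n$ for which that assertion is true. The choice $t_n=1/n$, $T_n=n$, $\delta_n=1$, which the original theorem permits, works for all the densities considered.

For unbounded support, a second moment is enough.

\begin{thm}
\label{thm:unbounded}
Suppose that $f^\star$ is non-increasing, with $f^\star(0)<\infty$ and $\int x^2f^\star(x)\,dx<\infty$. Assume \eqref{eq:cover}, \eqref{eq:inputs}, and $n^{1/4}\le S_n\le n$. Then all the conclusions of Theorem~\ref{thm:bounded} hold for any $\eps_n$ such that
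\begin{equation}
\label{eq:S}
\eps_n^{-1}\lesssim S_n\lesssim n\eps_n^2/\log n.
\end{equation}
In particular, $S_n\asymp(n/\log n)^{1/3}$ gives $\eps_n=(\log n/n)^{1/3}$.
\end{thm}

Theorem~2 of \citet{martin2019} assumes that $f^\star(x)\le e^{-bx^r}$ for large $x$, and has the rate $\eps_n=(\log n)^{1/3+1/r}n^{-1/3}$. The two expressions given there for $S_n$ are the two ends of \eqref{eq:S}, so both are covered. The constant in its condition $T_n\gtrsim(\log n)^{1/r}$ must be large enough to ensure \eqref{eq:cover}, which the original proof also uses; $T_n\ge(2b^{-1}\log n)^{1/r}$ will do. Thus Theorem~\ref{thm:unbounded} contains that result, with the same proviso on $t_n$, and shows that the factor $(\log n)^{1/r}$ can be removed. No knowledge of the tail is needed, since $T_n=n$ satisfies \eqref{eq:cover} for all these densities.

\section{Proofs}
\label{S:proofs}

\subsection{General strategy}
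\label{SS:strategy}

Both theorems come from one finite-sample bound. Fix $n\ge16$, $S\le n$, $c\ge0$, and $\delta\ge1/n$. Let the data be iid from a non-increasing density $f_0$ that equals a constant $B$ on $[0,t]$ and vanishes beyond some $R\le\min(T,n)$. Choose levels $0=y_0<y_1<\cdots<y_S=B$, let $u(x)$ be the smallest level that is at least $f_0(x)$, and set
\[ D=\int_{u>0}\frac{(u-f_0)^2}{u}, \qquad L_n^0=\prod_{i=1}^nf_0(X_i). \]
The following three inequalities are proved in Section~\ref{SS:bounded}.

\begin{lem}
\label{lem:prior}
For every sample, $\int L_n\,d\Pi_n\ge n^{-3S}L_n(\hat\theta)$.
\end{lem}

\begin{lem}
\label{lem:sieve}
With probability at least $1-1/n$, $L_n(\hat\theta)\ge n^{-1}e^{-nD}L_n^0$.
\end{lem}

\begin{lem}
\label{lem:upper}
With probability at least $1-(B+1)/n$,
\[ L_n(\theta)\le n^{35S}e^{-nh^2(f_0,f_\theta)}L_n^0\quad\text{for all }\theta\in\Delta(S)\times(0,\infty)^S. \]
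\end{lem}

When all three hold, \eqref{eq:post} gives $\Pi^n(\{f: h^2(f_0,f)>\eta\})\le n^{38S+1}e^{n(D-\eta)}$. For $\eta=D+40S\log n/n$, this is at most $1/n$. Adding the two exceptional probabilities,
\begin{equation}
\label{eq:finite}
\E_{f_0}\Bigl[\Pi^n\Bigl(\Bigl\{f:h^2(f_0,f)>D+\frac{40\,S\log n}{n}\Bigr\}\Bigr)\Bigr]\le\frac{B+3}{n}.
\end{equation}
Because Lemma~\ref{lem:upper} holds for all $\theta$ at once, it can be integrated against any probability measure, however that measure depends on the data. This is why no global prior condition is needed.

\subsection{Proof of Theorem~\ref{thm:bounded}}
\label{SS:bounded}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Put $\lambda=1-1/n$ and consider
\[ G=\{\theta:\omega_s\ge\lambda\hat\omega_s\text{ and }\hat\mu_s\le\mu_s\le\hat\mu_s/\lambda\text{ for all }s\}. \]
On $G$ we have $f_\theta\ge\lambda^2f_{\hat\theta}$ pointwise, so $L_n(\theta)\ge\lambda^{2n}L_n(\hat\theta)\ge L_n(\hat\theta)/16$. The weights allowed in $G$ form the image of $\Delta(S)$ under $w\mapsto\lambda\hat\omega+w/n$. This map has Jacobian $n^{1-S}$, and it does not decrease $p$, because $p$ is log-concave and maximal at $\hat\omega$. So these weights have prior probability at least $n^{1-S}$. Each location constraint has prior probability $1-\lambda^\delta\ge1-\lambda^{1/n}\ge n^{-2}$. Hence $\Pi_n(G)\ge n^{1-3S}\ge16\,n^{-3S}$.
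\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
We have $u=\sum_{s=1}^S(y_s-y_{s-1})\,1(f_0>y_{s-1})$, and each set $\{f_0>y_{s-1}\}$ is an interval from $0$ to a point of $[t,T]$. So, with $Z=\int u$, there is a $\theta^\dagger\in\Theta_n$ such that $f_{\theta^\dagger}=u/Z$ almost everywhere. Expanding the square in $D$ gives $\int_{u>0} f_0^2/u=2+D-Z$, whence
\[ \E_{f_0}\frac{f_0(X_1)}{f_{\theta^\dagger}(X_1)}=Z(2+D-Z)\le(1+D/2)^2\le e^D. \]
By independence and Markov's inequality, $L_n^0/L_n(\theta^\dagger)\le ne^{nD}$ with probability at least $1-1/n$. Finally, $L_n(\hat\theta)\ge L_n(\theta^\dagger)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
All observations lie in $J=[n^{-2},n]$, except with probability at most $B/n$. For any $\theta$,
\[ f_\theta1_J=1_J\sum_{s=1}^Sa_s1_{[0,b_s]}, \]
where $a_s=\omega_s\mu_s^{-1}1(\mu_s\ge n^{-2})\le n^2$ and $b_s=\min(\mu_s,n)\le n$. Round every $a_s$ and $b_s$ up to a multiple of $n^{-6}$, and call the resulting function $v$. As $\theta$ varies, at most $\{(n^8+1)(n^7+1)\}^S\le n^{16S}$ functions $v$ arise. Also $v\ge f_\theta1_J$ and $\int(v-f_\theta1_J)\le Sn^{-6}(n+n^2)\le n^{-2}$. By $\sqrt v\le\sqrt{f_\theta}+\sqrt{v-f_\theta1_J}$ and the Cauchy--Schwarz inequality,
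\[ \rho(v):=\int\sqrt{vf_0}\le\int\sqrt{f_\theta f_0}+\frac1n=1-\frac{h^2(f_0,f_\theta)}2+\frac1n. \]
The variable $W(v)=\prod_i\{v(X_i)/f_0(X_i)\}^{1/2}$ has mean $\rho(v)^n$. By Markov's inequality and a union bound, $W(v)\le n^{17S}\rho(v)^n$ for all $v$, except with probability at most $n^{-S} \le 1/n$. Outside the two exceptional events, every $\theta$ satisfies
\[ L_n(\theta)/L_n^0\le W(v)^2\le n^{34S}e^{2-nh^2(f_0,f_\theta)}\le n^{35S}e^{-nh^2(f_0,f_\theta)}. \qedhere \]
\end{proof}

This establishes \eqref{eq:finite}. By Remark~\ref{re:t}, it applies for large $n$ with $f_0=f_t^\star$, $B\le f^\star(0)$, and $R=\max(T^\star,t)=O(1)$. Take the levels $y_s=B(s/S)^2$. Where $u=y_s>0$,
\[ \frac{(u-f_0)^2}{u}\le\frac{(y_s-y_{s-1})^2}{y_s}=\frac{B(2s-1)^2}{S^2s^2}\le\frac{4B}{S^2}, \]
so $D\le4BR/S^2\lesssim\eps_n^2$. Since also $S\log n/n\lesssim\eps_n^2$ and $d\le2h$, \eqref{eq:finite} gives \eqref{eq:flat.rate}.

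If $d(f^\star,f_t^\star)\lesssim\eps_n$, then \eqref{eq:rate} follows by the triangle inequality. Conversely, if \eqref{eq:flat.rate} and \eqref{eq:rate} both hold, then the balls of radius $M_0\eps_n$ about $f_t^\star$ and $M\eps_n$ about $f^\star$ eventually intersect, so $d(f^\star,f_t^\star)\le(M_0+M)\eps_n$. The last assertion of the theorem follows from $h^2(f^\star,f_t^\star)\le\|f^\star-f_t^\star\|_1\le tf^\star(0)$. \qed

\subsection{Proof of Theorem~\ref{thm:unbounded}}

Again assume that the data come from $f_t^\star$. Put $R=\min(T,\sqrt n)$ and $q=1-F^\star(R)$. Then $nq\to0$, by \eqref{eq:cover} and the bound $n\{1-F^\star(\sqrt n)\}\le\int_{\sqrt n}^\infty x^2f^\star(x)\,dx$. Take $n$ large enough that $t\le R$ and $q\le1/2$. As in \citet{martin2019}, condition on the event that no observation exceeds $R$, which has probability at least $1-nq$. The data are then iid from $f_0=f_t^\star1_{[0,R]}/(1-q)$, for which
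\[ B\le2f^\star(0),\qquad h^2(f_0,f_t^\star)\le2q=o(1/n),\qquad \int\sqrt{f_0}\le\sqrt t+\int\sqrt{2f^\star}=O(1). \]
The last integral is finite by the Cauchy--Schwarz inequality with the weight $1+x^2$.

This time take the levels $y_s=B(s/S)^4$. Where $u=y_s>0$, we have $f_0>y_{s-1}$ and hence $s^2\le2(s-1)^2+2\le2S^2\sqrt{f_0/B}+2$. Since $y_s-y_{s-1}\le4Bs^3/S^4$,
\[ \frac{(u-f_0)^2}{u}\le\frac{16Bs^2}{S^4}\le\frac{32\sqrt{Bf_0}}{S^2}+\frac{32B}{S^4}. \]
Integrating over $[0,R]$ and using $R\le\sqrt n\le S^2$ gives $D\lesssim S^{-2}$. Now \eqref{eq:finite}, \eqref{eq:S}, and the bound on $h(f_0,f_t^\star)$ yield \eqref{eq:flat.rate} conditionally. Removing the conditioning adds at most $nq\to0$ to the expectation. The remaining conclusions follow as in the last paragraph of Section~\ref{SS:bounded}. \qed

\section{Conclusion}
\label{S:discuss}

The prior enters the argument only through Lemma~\ref{lem:prior}, and there only through the mass of the set $G$. The theorems therefore hold for any empirical prior on $S$-component mixtures of uniforms with $\Pi_n(G)\ge n^{-CS}$ for a constant $C$. Examples are the Pareto priors truncated at $T$, which keep the posterior inside the sieve, and the point mass at $\hat\theta$. In particular, the concentration rate places no upper limit on $c_n$ or $\delta_n$. Their choice has to be guided by finer properties, such as the coverage of credible sets, which the present argument does not address.

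\end{document}
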